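# Can Extra Topics Rescue the Anchor Words Assumption?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model whose $K\ge3$ topics have no anchor words can be observationally equivalent to one that has them, possibly with more topics. We determine how often this happens when topics are drawn at random over $V$ words. For Dirichlet topics with any concentration parameter, the probability of an anchor word factorization with $K$ topics is asymptotic to an explicit constant times $V^{-K(K-2)}$. Allowing $m$ topics leaves this exponent unchanged if and only if $m=o((\log V)^{K-2})$. For a broad class of other laws, no fixed number of extra topics changes the exponent either. The law itself does: every exponent between $0$ and $K(K-2)$ occurs. For Pareto topics, which obey Zipf's law, the probability has a positive limit, equal to $(2\log\frac43)^3\approx0.19$ when $K=3$.

JEL codes: C12, C38, C55

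KEYWORDS: Anchor Words, Topic Models, Testability, Random Polytopes, Zipf's Law.

## 1 Introduction

A topic model describes $D$ documents, written with a vocabulary of $V$ words, as mixtures of $K$ latent distributions over words. The matrix of word probabilities factors as $P=AW$, where the columns of $A$ are the topics. The factors are not identified. The standard remedy is to assume that every topic has an *anchor word*, one that no other topic uses (Donoho & Stodden 2003, Arora, Ge & Moitra 2012).

Freyaldenhoven, Ke, Li & Montiel Olea (2023), henceforth FKLM, showed that this assumption can be tested. Data can only reveal whether $P$ has *some* factorization with anchor words, and FKLM characterize when it does. For $K=2$ it always does. For $K\ge3$, their simulations with Dirichlet topics suggest that it seldom does.

Their theory takes $K$ as known. In applications the researcher chooses it, often by a method that presumes anchor words (Bing, Bunea & Wegkamp 2020). A defender of the assumption can therefore answer any rejection by adding topics. This always works eventually, because with $V$ topics every word can be its own anchor.

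This paper asks how much that answer is worth. We draw $K$ strictly positive topics at random, so that anchor words do not exist. We then study the probability $\pi_V(m)$ that $P$ nevertheless has an anchor word factorization with at most $m$ topics. This is the share of models for which no amount of text can refute the assumption. Bronars (1987) and Selten (1991) measure how demanding an economic hypothesis is in the same way.

Our first result (Theorem 1) gives the polynomial rate of $\pi_V(m)$ for every fixed $m\ge K$ and a broad class of laws for the topics. The rate does not depend on $m$. It depends heavily on the law, and the Dirichlet law has the fastest rate of decay in the class.

Our second result (Theorem 2) gives exact asymptotics at the two extremes. In the simulation design of FKLM,
$$\pi_V(K)\sim \big((K-1)!\big)^K\,V^{-K(K-2)}.$$
For topics with power-law word weights, $\pi_V(K)$ instead has a positive limit, which can be arbitrarily close to one.

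Our third result (Theorem 3) finds how many topics it takes to make a difference in the Dirichlet case. The exponent $K(K-2)$ does not move until $m$ is of order $(\log V)^{K-2}$. Beyond that order, $\pi_V(m)$ tends to one.

The closest result on topic models is due to Ding, Ishwar & Saligrama (2015), who show that large Dirichlet models are *approximately* separable with high probability. Remark 3 explains why exact factorizations behave so differently.

Geometrically, $\pi_V(m)$ is the probability that the convex hull of $V$ random points in a simplex has at most $m$ vertices. For uniform points, the mean number of vertices has order $(\log V)^{K-2}$ (Bárány & Buchta 1993), and its typical fluctuations are understood (Bárány & Reitzner 2010, Calka & Yukich 2017). Exact formulas are available for uniform points in the plane (Reed 1974, Alagar 1977, Buchta 2006, 2012), so we claim no novelty for $K=3$ with uniform topics. We know of no earlier determination of this lower tail for $m>K$ in higher dimensions.

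Section 2 sets up the model, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The theorems are proved in Appendix A.

## 2 Model

### 2.1 Notation

A column-stochastic matrix *has anchor words* if, for each column, some row has its only nonzero entry in that column.

**Definition 1.** *The anchor number $M(P)$ of a column-stochastic matrix $P$ is the least $m$ such that $P=\tilde A\tilde W$, where $\tilde A\in\mathbb R^{V\times m}$ and $\tilde W\in\mathbb R^{m\times D}$ are column stochastic and $\tilde A$ has anchor words.*

The following observation extends Lemma 1 of FKLM to any number of topics.

**Proposition 1.** *Let $P=AW$ be column stochastic, where $A>0$ and $W\ge0$ has full row rank. Then $M(P)$ is the number of extreme rays of the cone generated by the rows of $A$.*

*Proof.* Given $P=\tilde A\tilde W$ as in Definition 1, the $m$ anchor rows of $P$ are positive multiples of the rows of $\tilde W$. They therefore generate the cone of all rows of $P$.

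Conversely, suppose that $m$ rows $P_S$ generate this cone. Then $P=BP_S$, where $B\ge0$ contains an identity submatrix. Scale the columns of $B$ to sum to one and scale the rows of $P_S$ inversely. The second factor is then column stochastic because $P$ is.

Finally, $x\mapsto xW$ is injective, so the row cones of $A$ and $P$ have equally many extreme rays. $\square$

Throughout, $K\ge3$ is fixed and $V\to\infty$. Inequalities, $\vee$, $\wedge$ and $\lfloor\cdot\rfloor$ act on vectors coordinatewise, and $|u|$ is the sum of the coordinates of $u$. The letters $c$ and $C$ denote positive constants that do not depend on $V$.

### 2.2 Random topics

Let the entries of $X\in\mathbb R^{V\times K}$ be independent copies of a positive random weight $\xi$ that has a density. Given arbitrary baseline frequencies $f_v>0$, put
$$A_{vk}=\frac{f_vX_{vk}}{\sum_{v'}f_{v'}X_{v'k}}.$$
Let $W$ be any column-stochastic matrix of rank $K$.

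With equal $f_v$ and $\xi\sim\text{Gamma}(\theta)$, the topics are Dirichlet with concentration $\theta$. The design of FKLM is $\theta=1$. Lognormal weights give logistic-normal topics. Pareto weights give topics whose ranked word probabilities decay as a power of the rank, as in Zipf's law.

By Proposition 1, $M=M(AW)$ is the number of extreme rays of the row cone of $X$. It depends on neither $W$ nor the $f_v$. Almost surely no two rows are proportional, so we speak of *extreme rows*. Define
$$\pi_V(m)=\mathbb P(M\le m).$$

**Assumption 1.** *The variable $\log\xi$ has a log-concave density $e^{-\psi}$. In at least one of the directions $z\to+\infty$ and $z\to-\infty$, the function $\psi$ is finite and $\psi(z+1)/\psi(z)\to1$.*

Gamma, lognormal, Pareto and beta prime weights all satisfy this assumption.

### 2.3 The anchor number and the power of tests

As in FKLM, documents are independent multinomial samples from the columns of $P$, and the shortest has $N_{\min}$ words. Let $\mathbf H_0(m)$ be the hypothesis that the data come from a model with anchor words and at most $m$ topics.

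**Proposition 2.** *Fix $V$, $D$, $W$ and $m$. The rejection probability of any level-$\alpha$ test of $\mathbf H_0(m)$, averaged over $A$, is at most $1-(1-\alpha)\pi_V(m)$. Some sequence of level-$\alpha$ tests attains this bound as $N_{\min}\to\infty$.*

*Proof.* When $M\le m$, the data have a null distribution. This gives the bound, as in Proposition 1 of FKLM.

When $M>m$, the positive matrix $P$ is not a limit of null matrices. Otherwise, along a subsequence, the same set of at most $m$ normalized rows would have all the others in its convex hull. This property would pass to $P$.

Now reject if the matrix of relative frequencies is farther than $N_{\min}^{-1/4}$ from the null set in Frobenius norm. Otherwise reject with probability $\alpha-DN_{\min}^{-1/2}$. The relative frequencies have mean squared error at most $D/N_{\min}$, so this test has level $\alpha$ for large $N_{\min}$. Its rejection probability tends to $1$ if $M>m$ and to $\alpha$ otherwise. $\square$

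## 3 Main Theoretical Results

### 3.1 Do a few extra topics help?

Call a row $x$ a *$t$-anchor* for topic $k$ if $x_j\le tx_k$ for all $j\ne k$. For independent copies $\xi_1,\dots,\xi_K$ of $\xi$, put
$$F(t)=\mathbb P(\xi_2\le t\xi_1),\qquad G(t)=\mathbb P\Big(\max_{j\ge2}\xi_j\le t\xi_1\Big).$$
Choose $t_V$ with $F(t_V)=1/V$. This is the scale of the smallest ratio between two given topics over the whole vocabulary. The expected number of $t_V$-anchors for a topic is $VG(t_V)$.

**Theorem 1.** *Under Assumption 1, for every fixed $m\ge K$,*
$$\pi_V(m)=\big(V\,G(t_V)\big)^K\,V^{o(1)}.$$
*In particular, $\pi_V(m)=\pi_V(K)\,V^{o(1)}$.*

*Proof.* See Appendix A.2. $\square$

**Remark 1.** Conditioning on $\xi_1$ and applying Jensen's inequality gives $F^{K-1}\le G\le F$. Hence
$$V^{-K(K-2)}\le\big(VG(t_V)\big)^K\le1. \tag{1}$$
Dirichlet topics attain the lower end up to a constant.

One might expect several moderately unusual words to be much easier to find than a single $t_V$-anchor. The proof shows why they are not. Words that jointly enclose a corner of the simplex can be merged one at a time, and no merger lowers the probability by more than a factor $V^{o(1)}$.

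**Remark 2.** Without a tail condition, extra topics can matter greatly. Let $K=3$ and let $\xi$ be uniform on $[1,2]$. The normalized rows fill a hexagon. Every triangle inside it misses a fixed amount of probability, so $\pi_V(3)$ decays exponentially. Six rows within $1/V$ of the corresponding corners of $[1,2]^3$ miss only probability $O(1/V)$, so $\pi_V(6)\ge cV^{-18}$.

### 3.2 How often do $K$ topics suffice?

**Theorem 2.** *(i) If $\xi\sim\text{Gamma}(\theta)$, then $\pi_V(K)\sim c_{K,\theta}^K\,V^{-K(K-2)}$, where*
$$c_{K,\theta}=\frac{\Gamma(K\theta)}{\Gamma(\theta)^K}\int_{\mathbb R_+^{K-1}}\exp\Big(-\frac{\mathbb E(\sum_iy_i\xi_i)^\theta}{\Gamma(\theta+1)}\Big)\prod_iy_i^{\theta-1}\,dy.$$
*In particular, $c_{K,1}=(K-1)!$.*

*(ii) If $\xi\ge1$ and $\mathbb P(\xi>y)\sim c_0y^{-a}$ for some $a,c_0>0$, then $\pi_V(K)\to\rho^K>0$, where*
$$\rho=\mathbb E\,\frac1{h(\xi_1,\dots,\xi_{K-1})},\qquad h(y)=\mathbb E\max_{j\le K-1}(y_j/\xi_j)^a.$$

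*Proof.* See Appendix A.3. $\square$

**Remark 3.** For Dirichlet topics $G(t)\asymp t^{\theta(K-1)}$, so a typical topic has a $t$-anchor with $t$ of order $V^{-1/(\theta(K-1))}$. This is the approximate separability of Ding et al. (2015). An exact factorization requires the anchors to enclose every other word, and this calls for the much smaller scale $t_V\asymp V^{-1/\theta}$. Lowering $\theta$ shrinks both scales together, which is why a sparser Dirichlet law leaves the exponent unchanged.

**Remark 4.** In part (ii), $\rho\ge\mathbb E\min_j\xi_j^{-a}$. The limit is therefore close to one if $\xi$ is usually close to one and occasionally heavy tailed. By Proposition 2, the assumption is then almost untestable on average, although every entry of $A$ is positive.

It is known that heavy tails can produce convex hulls with few vertices (Aldous, Fristedt, Griffin & Pruitt 1991). The constant $\rho$ is an extremal concurrence probability in the sense of Dombry, Ribatet & Stoev (2018).

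### 3.3 How many topics does it take?

**Theorem 3.** *Let $\xi\sim\text{Gamma}(\theta)$ and $m_V\ge K$. Then*
$$\pi_V(m_V)=V^{-K(K-2)+o(1)}\quad\text{if and only if}\quad m_V=o\big((\log V)^{K-2}\big).$$
*If $m_V/(\log V)^{K-2}\to\infty$, then $\pi_V(m_V)\to1$.*

*Proof.* See Appendix A.4. $\square$

**Remark 5.** The proof works in logarithmic coordinates near each corner of the simplex, as do Calka & Yukich (2017). There the extreme words correspond to reflected copies of a $(K-2)$-dimensional simplex, which must nearly cover it. A copy with ratio $\lambda$ appears with probability about $V^{-\lambda}$. The ratios in an exact covering sum to at least $K-2$ (see Ambrus 2023), and there are $K$ corners. This explains the exponent. The proof must also handle gaps in the covering and an unbounded number of copies, and it does so along a single well-chosen path.

## 4 Examples

Let $\Phi$ be the distribution function of $\log\xi$. Then $G(e^{-s})=\int\Phi(z-s)^{K-1}d\Phi(z)$, and $F$ is the case $K=2$. Laplace's method gives the middle column below. Theorem 1 then gives the exponent $\gamma$ in $\pi_V(m)=V^{-\gamma+o(1)}$, for every fixed $m\ge K$.

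| Law of $\xi$ | $-\log G(e^{-s})\sim$ | $\gamma$ |
|---|---|---|
| Gamma$(\theta)$ | $(K-1)\theta s$ | $K(K-2)$ |
| Lognormal with log-variance $\sigma^2$ | $\frac{K-1}{2K\sigma^2}s^2$ | $K-2$ |
| Beta prime, density $\propto y^{b-1}(1+y)^{-a-b}$ | $\min\{a,(K-1)b\}\,s$ | $K\Big(\frac{\min\{a,(K-1)b\}}{\min\{a,b\}}-1\Big)$ |
| Pareto$(a)$ | $as$ | $0$ |

The beta prime family produces every exponent in $[0,K(K-2)]$.

For $K=3$ and $\theta=1$, Theorem 2 gives $\pi_V(3)\sim8/V^3$. This can be checked against the known moments of the area of a random triangle (Reed 1974, Alagar 1977). They yield $\pi_{10}(3)\approx0.011$ and $\pi_{100}(3)\approx8.2\times10^{-6}$. For $K=4$ the theorem gives $1296/V^8$.

For Pareto weights, $\xi^{-a}$ is uniform on $(0,1)$, so $\rho$ does not depend on $a$. Take $K=3$ and write $y_1^{-a}=ru$ and $y_2^{-a}=u$ with $r<1$. Then $h(y)=(3+r^2)/(6ru)$, and
$$\rho=2\int_0^1u^2\,du\int_0^1\frac{6r}{3+r^2}\,dr=2\log\frac43.$$
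Thus about 19% of large three-topic Pareto models have an exact anchor word factorization with three topics.

## 5 Conclusion

Under Assumption 1, adding a fixed number of topics changes the probability of an anchor word factorization by only a subpolynomial factor. For Dirichlet topics this remains true until the number of topics is of order $(\log V)^{K-2}$. The tails of the word weights matter far more. Dirichlet simulations therefore give an extreme picture of how restrictive the assumption is.

Our results concern exact factorizations of the population matrix. They do not say how much text is needed to detect a violation. They also assume independent topics, and they leave the factor $V^{o(1)}$ undetermined when $m>K$.

## A Main Appendix

### A.1 Preliminary lemmas

Put $n=K-1$. For a positive row $x$, let
$$u^k(x)=\big(\log(x_k/x_j)\big)_{j\ne k}\in\mathbb R^n.$$
The row has *class $k$* if $u^k(x)>0$. Almost surely each row has exactly one class.

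For a random row, let $J(u)=\mathbb P(u^k(x)\ge u)$. This function is symmetric and nonincreasing, and $J(s\mathbf 1)=G(e^{-s})$. By symmetry over the position of the largest coordinate, for $s\ge0$,
$$J(se_1)=\frac1n\,\mathbb P\Big(x_j\le e^{-s}\max_{i\ne j}x_i\Big)\ge\frac{F(e^{-s})}n. \tag{2}$$

**Lemma 1.** *For every row $x$ and every $k$, some extreme row $x'$ satisfies $u^k(x')\ge u^k(x)-(\log K)\mathbf 1$.*

*Proof.* By Carathéodory's theorem, $x$ is a nonnegative combination of at most $K$ extreme rows. One term $\lambda x'$ has $\lambda x'_k\ge x_k/K$. It also has $\lambda x'_j\le x_j$ for all $j$. $\square$

Let $R$ be a nonnegative $K\times K$ matrix with zero diagonal and largest entry $r\le1/(2K)$. Let $\mathcal K(R)$ be the cone generated by the rows of $I+R$. Let $\mu(R)$ be the probability that a random row falls outside it.

**Lemma 2.** *The cone $\mathcal K(R)$ contains every positive $x$ with $\min_jx_j\ge2Kr\max_jx_j$. Moreover,*
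$$F(r/2)/n\le\mu(R)\le K^2F(2Kr).$$

*Proof.* The row $x$ lies in the cone exactly when $\lambda=x(I+R)^{-1}$ is nonnegative. From $\lambda=x-\lambda R$ we get $\|\lambda\|_\infty\le2\|x\|_\infty$, and then $\lambda_j\ge x_j-2Kr\|x\|_\infty$. This gives the first claim, and the upper bound follows by a union bound.

For the lower bound, let $R_{kj}=r$. If $x$ has class $k$ and $\lambda\ge0$, then $\lambda\le x$. Hence $\lambda_k\ge x_k-Krx_k\ge x_k/2$, and so $x_j\ge r\lambda_k\ge rx_k/2$. Now apply (2). $\square$

Take $R_{kj}=X_{kj}/X_{kk}$ for $j\ne k$, and let $t\le1/(2K)$. Consider the event that $M=K$ and the extreme rows are $t$-anchors for the $K$ topics. Summing over the possible extreme rows, as in Efron (1965), its probability is
$$\frac{V!}{(V-K)!}\;\mathbb E\big[(1-\mu(R))^{V-K};\ r\le t\big]. \tag{3}$$

**Lemma 3.** *Under Assumption 1:*

*(a) $J(u)J(u')\le J(u\vee u')\,J(u\wedge u')$.*

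*(b) $G(t')/G(t)\le(F(t')/F(t))^n$ for $0<t\le t'$.*

*(c) For all $\kappa,\eta>0$ there is $c>0$ such that $J(u+\kappa\mathbf 1)\ge cJ(u)^{1+\eta}$ for all $u$.*

*Proof.* (a) Let $\phi=e^{-\psi}$, so that $J(u)=\int\prod_j\Phi(z-u_j)\,\phi(z)\,dz$. The function $\Phi$ is log-concave. Each factor, and hence the integrand, therefore satisfies the inequality in (a) as a function of $(z,u)$. This property, multivariate total positivity of order two, is preserved when a variable is integrated out (Karlin & Rinott 1980).

(b) Let $s'=-\log t'$ and $s=-\log t$. Apply (a) to a vector $u$ with $u_j=s'$ and a vector $u'$ with $u'_j=s$, letting the other coordinates of $u'$ tend to $-\infty$. This shows that raising one coordinate from $s'$ to $s$ multiplies $J$ by at least $F(t)/F(t')$. Do this $n$ times.

(c) Suppose the tail condition holds at $+\infty$. We claim that $\phi(z+\kappa)\ge c\,\phi(z)^{1+\eta}$ for all $z$. When $z+\kappa$ is left of the mode, this holds because $\phi$ is bounded and nondecreasing there. For large $z$ it follows from the tail condition. In between, $\phi(z+\kappa)$ is bounded below. If the tail condition holds at $-\infty$, the same is true of $\phi(z-\kappa)$.

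We can add $\kappa\mathbf 1$ to $u^k$ either by raising $\log x_k$ or by lowering all other log-coordinates. So if $f$ is the density of $\log x$, then
$$J(u+\kappa\mathbf 1)\ge c\int_{\{u^k\ge u\}}f^{1+\eta}\ge c\,J(u)^{1+2\eta}\Big(\int f^{1/2}\Big)^{-2\eta}$$
by Hölder's inequality. The last integral is finite because log-concave densities have exponential tails. Replace $\eta$ by $\eta/2$. $\square$

### A.2 Proof of Theorem 1

*Lower bound.* Use (3) with $t=t_V/(2K)$. Lemma 2 gives $\mu(R)\le K^2/V$ on $\{r\le t\}$, so $\pi_V(K)\ge c(VG(t))^K$. Lemma 3(c) and $G(t_V)\ge V^{-n}$ give $G(t)\ge G(t_V)V^{-o(1)}$.

*Upper bound.* Fix a small $\eta>0$ and let $V$ be large. Put
$$\mathcal Q=\{q\in\mathbb Z_+^n:J(q)\ge V^{-1+\eta}\},\qquad\ell=\max\{i:ie_1\in\mathcal Q\}.$$
The set $\mathcal Q$ is symmetric, closed downward, and contained in $\{0,\dots,\ell\}^n$. Exponential tails give $\ell=O(\log V)$. With $\kappa=2\log K>1$, Lemma 3(c) gives
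$$J(q+\kappa\mathbf 1)\ge V^{-\eta/2}J(q)\qquad(q\in\mathcal Q). \tag{4}$$

STEP 1: Extreme rows cover $\mathcal Q$. Give a row $x$ of class $k$ the *label* $\lfloor u^k(x)\rfloor\wedge\ell\mathbf 1$.

For $q\in\mathcal Q$, the probability that no row has $u^k\ge q+\kappa\mathbf 1$ is at most $\exp(-V^{\eta/2})$, by (4). The union of these events over $q$ and $k$ is smaller than any power of $V$, so by (1) we may discard it. Lemma 1 then shows that, for every $k$, each $q\in\mathcal Q$ lies below the label of an extreme row of class $k$.

STEP 2: A path along the boundary of $\mathcal Q$. Start at $\ell e_i$. Step by $+e_{i+1}$ whenever this stays in $\mathcal Q$, and by $-e_i$ otherwise, until reaching $\ell e_{i+1}$. Both kinds of step preserve the property $q+e_i+e_{i+1}\notin\mathcal Q$.

Concatenating these paths for $i=1,\dots,n-1$ gives a path in $\mathcal Q$ through all the points $\ell e_i$. Each of its points satisfies $q+\mathbf 1\notin\mathcal Q$. By (4),
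$$J(q)\le V^{-1+2\eta}\quad\text{on the path.} \tag{5}$$

STEP 3: Merging labels. Fix $k$. Select an extreme row of class $k$ whose label lies above the first point, and call that label $H$.

Walk along the path. Whenever a point $q$ is not below $H$, select an extreme row of class $k$ with label $g\ge q$, and replace $H$ by $H\vee g$. This row has not been selected before. The preceding point $q'$ lies below the old $H$ and is comparable with $q$, so $q'\le q$ and $q'\le H\wedge g$. Lemma 3(a) and (5) give
$$J(H)\,J(g)\le V^{-1+2\eta}J(H\vee g).$$
At the end $H=\ell\mathbf 1$. If $m_k$ rows were selected, their labels satisfy
$$\prod_g VJ(g)\le V^{2\eta m_k}\cdot V\,G(e^{-\ell}). \tag{6}$$

STEP 4: Union bound. If $M\le m$, then $\sum_km_k\le m$, and the selected rows are distinct. There are $(\log V)^{O(1)}$ possible lists of classes and labels. The probability that distinct rows realize a given list is at most $\prod_gVJ(g)$. By (6), apart from the discarded event,
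$$\pi_V(m)\le V^{2\eta m+o(1)}\big(VG(e^{-\ell})\big)^K.$$
Finally, (2) and (5) give $F(e^{-\ell})\le nV^{-1+2\eta}$. By Lemma 3(b) if $e^{-\ell}\ge t_V$, and by monotonicity otherwise,
$$G(e^{-\ell})\le(nV^{2\eta})^n\,G(t_V).$$
Letting $\eta\downarrow0$ completes the proof. $\square$

### A.3 Proof of Theorem 2

In both cases $G(t)>0$ for all $t>0$. So, except with exponentially small probability, each topic has a $1/(2K^2)$-anchor. By Lemma 1, each topic then has an extreme row that is a $1/(2K)$-anchor. Hence $\pi_V(K)$ equals (3) with $t=1/(2K)$, up to an error $O(e^{-cV})$.

We first approximate $\mu$. Suppose that $t\downarrow0$ and $R/t\to Y$, where $Y$ has positive off-diagonal entries. In the notation of Lemma 2, $\lambda=x-xR+\lambda R^2$, and $\|\lambda R^2\|_\infty=O(t^2)\|x\|_\infty$. Therefore, uniformly over positive $x$,
$$\lambda_j=(1+o(1))\,x_j-(1+o(1))\,t\,(xY)_j.$$
Define
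$$\nu(t)=\mathbb P\big(x_j<t(xY)_j\text{ for some }j\big).$$
Then $\mu(R)$ lies between two values of the form $\nu((1+o(1))t)$. So $\mu(R)\sim\nu(t)$ whenever $\nu(t)$ is asymptotic to a constant times a power of $t$.

*Part (i).* The probability $\mathbb P(\xi<y)$ is at most $y^\theta/\Gamma(\theta+1)$ and is asymptotic to it as $y\downarrow0$. If two of the events defining $\nu(t)$ occur, then two coordinates are $O(t)$ times the sum of the rest. This has probability $O(t^{2\theta})$. Thus
$$\nu(t)\sim t^\theta\Lambda(Y),\qquad\Lambda(Y)=\sum_j\frac{\mathbb E(\sum_{k\ne j}\xi_kY_{kj})^\theta}{\Gamma(\theta+1)}.$$
The rows of the random matrix $R$ are independent, and row $k$ has density
$$\frac{\Gamma(K\theta)}{\Gamma(\theta)^K}\Big(1+\sum_{j\ne k}R_{kj}\Big)^{-K\theta}\prod_{j\ne k}R_{kj}^{\theta-1}. \tag{7}$$

Substitute $R=V^{-1/\theta}Y$ in (3). This produces the factor $V^K\cdot V^{-K(K-1)}$, and $(1-\mu(R))^{V-K}\to e^{-\Lambda(Y)}$. Since $F(t)\ge ct^\theta$ for $t\le1$, Lemma 2 bounds $(1-\mu(R))^{V-K}$ by $\exp(-c\max_{k,j}Y_{kj}^\theta)$. Dominated convergence therefore applies. The limiting integral factors over the $K$ columns of $Y$ and equals $c_{K,\theta}^K$.

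*Part (ii).* Two coordinates of $x$ exceed $t^{-2/3}$ with probability $O(t^{4a/3})$. If none does, the event defining $\nu(t)$ fails for small $t$, because $x\ge\mathbf 1$. If only $x_k$ does, the event reads
$$x_k>(1+o(1))\min_{j\ne k}\frac{x_j}{tY_{kj}},$$
with a uniform error term. Hence
$$\nu(t)\sim c_0t^a\sum_kh\big((Y_{kj})_{j\ne k}\big).$$

Let $Q(p)$ be the upper $p$-quantile of $\xi$. Write $X_{kk}=Q(s_k/V)$ with $s_k$ uniform on $(0,V)$. Then (3) is asymptotic to
$$\int_{(0,V)^K}\mathbb E\big[(1-\mu(R))^{V-K};\ r\le1/(2K)\big]\,ds,$$
where the expectation is over the off-diagonal entries $X_{kj}$. Since $V^{1/a}R_{kj}\to X_{kj}(s_k/c_0)^{1/a}$,
$$V\mu(R)\to\sum_ks_k\,h\big((X_{kj})_{j\ne k}\big).$$
Also $r\ge c(s_k/V)^{1/a}$ for every $k$, and $F(t)\ge ct^a$ for $t\le1$. Lemma 2 therefore bounds the integrand by $\exp(-c\max_ks_k)$. By dominated convergence, and after integrating over $s$, the limit is $\rho^K$. $\square$

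### A.4 Proof of Theorem 3

Put $d=K-2$, $L=\log V$ and $w^k=\theta u^k$. By (7), the density of $w^k$ on $\mathbb R_+^n$ lies between $ce^{-|w|}$ and $Ce^{-|w|}$. In this proof, a row of class $k$ has *label* $\lfloor w^k\rfloor$, and $c,C$ depend only on $K$ and $\theta$.

**Sufficiency.** Let $m_V=o(L^d)$. Theorem 2 supplies the lower bound on $\pi_V(m_V)$.

For the upper bound, fix a small $\delta>0$. We will choose a large integer $B$, and then a large integer $Z$, neither depending on $V$. Put
$$\ell=\lfloor L\rfloor-B,\qquad\ell_0=\lfloor\delta L\rfloor,\qquad\Sigma_i=\{q\in\mathbb Z_+^n:|q|=i\}.$$
Consider the path in $\Sigma_{\ell-\ell_0}$ that visits $(\ell-\ell_0)e_1,\dots,(\ell-\ell_0)e_n$ in order, using steps $e_{i+1}-e_i$. It has at most $nL$ points, all distinct. A *route* is a translate of this path by some $y\in\Sigma_{\ell_0}$.

Routes lie in $\Sigma_\ell$. There are between $\ell_0^d/d!$ and $(L+1)^d$ of them, and each point lies on at most $nL$ routes.

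STEP 1: Few points of any route are empty. Call $q\in\Sigma_\ell$ *$k$-empty* if no row has
$$w^k\in q+(2\theta\log K)\mathbf 1+[0,1)^n.$$
These boxes are disjoint, and each has probability at least $ce^B/V$. The probability that, for some $k$, some route has at least $\delta L$ such points is therefore at most
$$K(L+1)^d\,2^{nL}\exp(-ce^B\delta L).$$
Choose $B$ so that this is at most $V^{-Kd}$ for large $V$, and discard the event. By Lemma 1, a point that is not $k$-empty lies below the label of an extreme row of class $k$.

STEP 2: Some route is mostly covered by large labels. Call a label $g$ *large* if $|g|>\ell+Z$. Any other label lies above at most $(Z+1)^d$ points of $\Sigma_\ell$.

Suppose $M\le m_V$, and fix $k$. At most $m_V(Z+1)^d$ points lie below labels of extreme rows of class $k$ that are not large. Averaging over routes, some route contains at most
$$nL\cdot m_V(Z+1)^d\,d!/\ell_0^d=o(L)$$
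of these points. On this route, all but at most $2\delta L$ points lie below a large label of class $k$. Call the exceptions *gaps*.

STEP 3: The large labels have a large total excess. Let $H$ be the first point of this route, and walk along it. Whenever a point $q$ is not below $H$, act as follows.

- If $q$ is a gap, replace $H$ by $H\vee q$. The preceding point lies below $H$, so $|H|$ grows by at most $1$.
- Otherwise, select a row of class $k$ with a large label $q+z$, where $z\ge0$ and $|z|>Z$. Replace $H$ by $H\vee(q+z)$. The row has not been selected before, and $|H|$ grows by at most $1+|z|$.

Initially $|H|=\ell$. At the end $H\ge y+(\ell-\ell_0)\mathbf 1$, so $|H|\ge\ell+d(\ell-\ell_0)$. Summing over the rows selected in all $K$ classes gives
$$\sum(1+|z|)\ge T:=K\big(d(\ell-\ell_0)-2\delta L\big). \tag{8}$$

STEP 4: Union bound. Record the $K$ routes and, at each of their points, either nothing or the selected vector $z$. The probability that distinct rows realize a given record is at most $\prod_zCe^{B-|z|}$.

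Multiply this bound by $\exp\big((1-\delta)(\sum(1+|z|)-T)\big)$, which is at least one under (8), and sum over all records. This gives
$$\pi_V(m_V)\le V^{-Kd}+(L+1)^{Kd}\,e^{-(1-\delta)T}\Big(1+Ce^{B+1}\sum_{z\in\mathbb Z_+^n,\ |z|>Z}e^{-\delta|z|}\Big)^{KnL}.$$
Choose $Z$ so that the expression in parentheses is at most $e^\delta$. The right side is then $V^{-Kd+O(\delta)}$, with an implied constant that depends only on $K$. Let $\delta\downarrow0$.

**A bound on the expected number of extreme rows.** Let $x$ be a row of class $k$, and put $w=w^k(x)$. For $j=1,\dots,K$, consider the set of rows $x'$ with
$$x'_j\ge\frac{x_j}{x_k},\qquad x'_i\le\frac{x_i}{2Kx_k}\quad(i\ne j).$$
Each of these sets has probability at least $c\prod_i(x_i/x_k)^\theta=ce^{-|w|}$.

Suppose each set contains a row of $X$. After coordinate $i$ is divided by $x_i$, those rows become $1/(2K)$-anchors and $x$ becomes $\mathbf 1$. By Lemma 2, $x$ is then not extreme. So, given $x$, it is extreme with probability at most $K\exp(-cVe^{-|w|})$.

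For $0\le s\le L$, let $M_s$ count the extreme rows with $\theta\log(\max_ix_i/\min_ix_i)\ge s$, that is, with $\max_jw_j\ge s$. By symmetry,
$$\begin{aligned}
\mathbb EM_s&\le CV\int_{w\ge0,\ w_1\ge s}e^{-|w|}\exp(-cVe^{-|w|})\,dw\\
&\le C\int_0^\infty z^d\,e^{L-s-z}\exp(-ce^{L-s-z})\,dz\ \le\ C_1(1+L-s)^d.
\end{aligned}\tag{9}$$
Taking $s=0$ and applying Markov's inequality proves the last assertion of the theorem.

**Necessity.** Suppose $m_V\ge\varepsilon L^d$ along a subsequence. Choose $\sigma\in(0,d/n)$ with $4C_1\sigma^d<\varepsilon$. Put $s=(1-\sigma)L$ and $t=e^{-s/\theta}/(2K)$. Then $VG(t)\asymp V^{-d+n\sigma}\to0$.

For an ordered $K$-tuple of rows, consider the event that all of the following hold:

- The rows in the tuple are $t$-anchors for the $K$ topics.
- No other row is a $t$-anchor.
- Computed among the other rows alone, $M_s\le4C_1(1+\sigma L)^d$.

The first condition has probability $G(t)^K$ and is independent of the other two. By (9) and $VG(t)\to0$, those two hold together with probability at least $1/2$ for large $V$. The events for different tuples are disjoint.

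On each event, Lemma 2 places every row with $\theta\log(\max_ix_i/\min_ix_i)<s$ inside the cone of the $K$ anchors. Hence $M\le K+4C_1(1+\sigma L)^d\le m_V$ for large $V$ in the subsequence. Along it,
$$\pi_V(m_V)\ge c\,(VG(t))^K\ge c\,V^{-K(K-2)+Kn\sigma},$$
so the exponent is strictly smaller than $K(K-2)$. $\square$
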